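# Leaving the Box Without a Penalty: Sharp Soundness and a Complexity Trichotomy for Hybrid SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous solvers for hybrid SAT replace each constraint by its Walsh–Fourier expansion and search for a common zero. Outside the box $[-1,1]^n$, a penalty term keeps this reduction sound. Zhang, Wu Fung, Kyrillidis, Osher and Vardi showed that a constraint whose zeros all round to solutions has isolated violations, and later that such constraints are exactly those with an affine violation set. We derive the same conclusion from a much weaker hypothesis. For every other constraint, some unsatisfiable formula built from that constraint alone has a common zero in $[-3,3]^n$. No rounding procedure can therefore replace the penalty, and the constant $3$ is optimal in every arity at least two. We then classify the penalty-free problem for all finite constraint languages: by an explicit criterion, it is in P, NP-complete, or complete for the existential theory of the reals. The last case includes every nontrivial cardinality constraint on at least three variables that is not a clause.

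## 1 Introduction

Many applications of Boolean satisfiability (SAT) produce hybrid formulas, which mix clauses with XOR, not-all-equal (NAE) and cardinality constraints. Continuous optimization treats these types uniformly. Following work on polynomial objectives for CNF [8], FourierSAT [11] represents each constraint by its multilinear expansion and optimizes over $[-1,1]^n$. Recent work studies parallel versions of this method [5] and the behavior of gradient descent [9].

Zhang et al. [15] removed the box and added a penalty that vanishes only at Boolean points. The penalty hurt performance on some of their benchmarks, and they asked when it is necessary. They call a constraint *rounding-friendly* if the signs of every real zero of its expansion satisfy it. Their main theorem says that such a constraint has no two violations at Hamming distance one. The revised version of their paper contains the strongest result we know of: a constraint is rounding-friendly exactly when its violation set is empty or affine over $\mathbb F_2$ [15, Corollary 18]. These constraints are the disjunctions of XORs, known as *linear clauses* [3].

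However, this characterization concerns one rounding rule and zeros of any size. A bad zero might be harmless because it lies very far from the box, or because a better decoder recovers a solution from it. The revised paper gives one unsatisfiable formula with a zero, mixing AND and XOR, but does not determine the constraint types for which the reduction itself fails.

**Contribution.** We determine when the penalty is necessary and what problem remains without it.

1. The penalty-free reduction is sound for a constraint type if and only if it is a linear clause. For every other type it fails inside $[-3,3]^n$, whatever the arity (Theorem 5). The constant $3$ is optimal (Proposition 6).
2. For every finite language, deciding whether the penalty-free objective has a zero is in P, NP-complete or $\exists\mathbb R$-complete, and we say which (Theorem 8).

The second result is a real counterpart of Schaefer's theorem [13]. The closest classification over the reals is that of Miltzow and Schmiermann [12]. It assumes that addition is one of the constraints, whereas our languages supply neither addition nor constants.

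## 2 Notation and Preliminaries

### 2.1 Constraints, Formulas and Languages

We write $-1$ for True and $+1$ for False. A constraint $c$ of arity $k$ is given by its violation set $V_c\subseteq\{\pm1\}^k$. Throughout, constraints are nonconstant and depend on all their variables.

**Definition 1 (Languages).** A *copy* of $c$ is $c$ applied to literals of distinct variables. A *language* $\Gamma$ is a finite nonempty set of constraints. A *$\Gamma$-formula* is a conjunction of copies of members of $\Gamma$.

**Definition 2 (Linear clause).** A constraint $c$ is a *linear clause* if $V_c$ is an affine subspace of $\{\pm1\}^k\cong\mathbb F_2^k$.

OR, XOR and NAE are linear clauses. The conjunction $\mathrm{AND}_2$ and the all-equal constraint $\mathrm{EQ}_3$ are not. We use the name XOR for either parity.

### 2.2 Walsh–Fourier Expansions and Their Factors

The expansion of $c$ is the multilinear polynomial that equals $1$ on violations and $0$ on solutions:
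$$\mathrm{FE}_c(x)=\sum_{v\in V_c}\prod_{i=1}^k\frac{1+v_ix_i}{2}.\tag{1}$$
In particular $\mathrm{FE}_c(0)>0$. Negating a literal negates the corresponding real variable. We write $x_S=\prod_{i\in S}x_i$. Two examples are
$$\mathrm{FE}_{\mathrm{AND}_2}=1-\frac{(1-x)(1-y)}4,\qquad \mathrm{FE}_{\mathrm{EQ}_3}=\frac{3-xy-yz-xz}{4}.$$

The irreducible real factors of a multilinear polynomial use disjoint sets of variables. Fixing the other variables according to a violation shows that each factor of $\mathrm{FE}_c$ is, up to scaling, the expansion of a constraint. Hence $c=c_1\vee\dots\vee c_m$ on disjoint variables, with $\mathrm{FE}_c=\prod_i\mathrm{FE}_{c_i}$ and each $\mathrm{FE}_{c_i}$ irreducible. We call the $c_i$ the *prime factors* of $c$.

Since $V_c=\prod_iV_{c_i}$, a constraint is a linear clause exactly when all its prime factors are. The prime constraints of arity at most two are the literals and the copies of $\mathrm{XOR}_2$ and $\mathrm{AND}_2$.

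## 3 Formulations With and Without the Penalty

For a formula with constraint set $C$, the square formulation of [15] is
$$F_{C,\alpha}(x)=\sum_{c\in C}\mathrm{FE}_c(x)^2+\alpha\sum_{i=1}^n(x_i^2-1)^2.$$
When $\alpha>0$, it vanishes exactly at the satisfying assignments. We study $\alpha=0$. Only the zero set matters, so our results also hold with $|\mathrm{FE}_c|$ in place of $\mathrm{FE}_c^2$.

**Definition 3 (Zeros and soundness).** A *zero* of a formula is a point $x\in\mathbb R^n$ with $F_{C,0}(x)=0$. A language $\Gamma$ is *sound* if every $\Gamma$-formula with a zero is satisfiable. The problem $\mathrm{Zero}(\Gamma)$ asks whether a given $\Gamma$-formula has a zero.

The following result is our starting point. In it, rounding sends $0$ to $+1$.

**Proposition 4** ([15, revised version, Corollary 18]). *A constraint is rounding-friendly if and only if it is a linear clause.*

The proofs of the new results are in Appendix A.

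## 4 The Penalty Term: When Is It Unavoidable?

Rounding-friendliness is a sufficient condition for soundness. It is also necessary, even if the search is confined to a fixed box.

**Theorem 5 (Soundness).** *For a constraint $c$ of arity $k$, the following are equivalent.*

1. *$c$ is a linear clause.*
2. *$\{c\}$ is sound.*
3. *Every $\{c\}$-formula with a zero in $[-3,3]^n$ is satisfiable.*

*When they fail, there is a counterexample to item 3 with $n\le(k+2)(2k-1)$. A language is sound if and only if all its members are linear clauses.*

An affine set containing two neighboring points is invariant under flipping the coordinate in which they differ. Linear clauses therefore have isolated violations. So both conclusions of [15] follow from item 3, which mentions no rounding rule and ignores all zeros outside $[-3,3]^n$.

For example, the formula with constraints $x\wedge y$ and $\neg x\wedge y$ is unsatisfiable and has the zero $(0,-3)$. This example is extremal.

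**Proposition 6 (Sharpness).** *For $k\ge2$, the constraint $c=(x_1\wedge x_2)\vee x_3\vee\dots\vee x_k$ is not a linear clause, yet every $\{c\}$-formula with a zero in $(-3,3)^n$ is satisfiable.*

## 5 The Penalty-Free Problem: How Hard Is It?

For an unsound language, $\mathrm{Zero}(\Gamma)$ differs from SAT. It belongs to $\exists\mathbb R$, the class of problems that reduce in polynomial time to real solvability of integer polynomial equations. This class contains NP, and equality is open.

**Definition 7 (Tame languages).** A language is *tame* if the prime factors of its members satisfy at least one of the following conditions:

- (a) all are linear clauses;
- (b) all have arity at most two;
- (c) all are literals or copies of $\mathrm{AND}_2$ or $\mathrm{EQ}_3$.

**Theorem 8 (Trichotomy).** *Let $\Gamma$ be a language.*

1. *If all members have arity at most two, or all are XORs, then $\mathrm{Zero}(\Gamma)$ is in P.*
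2. *For every other tame language, $\mathrm{Zero}(\Gamma)$ is NP-complete.*
3. *If $\Gamma$ is not tame, then $\mathrm{Zero}(\Gamma)$ is $\exists\mathbb R$-complete.*

| Language | Sound | With penalty | Without penalty |
|---|---|---|---|
| $\mathrm{OR}_3,\mathrm{XOR}_3,\mathrm{NAE}_3$ | yes | NP-complete | NP-complete |
| $\mathrm{AND}_2$ | no | P | P |
| $\mathrm{EQ}_3$ | no | P | NP-complete |
| $\mathrm{AND}_3$ | no | P | $\exists\mathbb R$-complete |
| $\mathrm{AND}_2,\mathrm{XOR}_3$ | no | P | $\exists\mathbb R$-complete |

*Table 1. The complexity of deciding whether the objective has a zero.*

Exception (c) arises because a trigonometric substitution makes its equations linear. Outside the three exceptions, we show that formulas can describe all Möbius transformations near the identity, and we use these to simulate arithmetic.

**Corollary 9 (Cardinality constraints).** *Let $k\ge3$ and $2\le j\le k$, and let $c$ say that at least $j$ of $k$ variables are true. Then $\mathrm{Zero}(\{c\})$ is $\exists\mathbb R$-complete.*

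Unless $\mathrm{NP}=\exists\mathbb R$, dropping the penalty thus takes these problems outside NP.

## 6 Conclusion and Future Directions

The penalty can be omitted exactly for linear clauses. For every other constraint type, false zeros appear within $[-3,3]^n$. Outside the tame languages, deciding whether a zero exists is as hard as solving arbitrary real polynomial systems.

These are worst-case statements. They do not say how often an optimizer reaches a false zero, which would be worth studying on random formulas. Another question is how small a fraction of the constraints can be simultaneously satisfiable in a formula that has a zero.

## A Proofs

Each result is repeated before its proof. All reductions are polynomial-time many-one reductions, with $\Gamma$ fixed.

### A.1 Proof of Theorem 5

**Theorem 5 (restated).** *A language of linear clauses is sound. If $c$ has arity $k$ and is not a linear clause, then some unsatisfiable $\{c\}$-formula on $n\le(k+2)(2k-1)$ variables has a zero in $[-3,3]^n$.*

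We first show that variables may be repeated inside an expansion.

**Lemma 10 (Repetitions).** *Let $k$ bound the arities in $\Gamma$. Consider equations $\mathrm{FE}_c(\pm x_{i_1},\dots,\pm x_{i_m})=0$ in $n$ variables, where $c\in\Gamma$ and indices may repeat. One can construct in polynomial time a $\Gamma$-formula on $(2k-1)n$ variables with the following property. For every $B\subseteq\mathbb R$, the equations have a solution with coordinates in $B$ if and only if the formula has a zero with coordinates in $B$.*

*Proof.* Give each variable $2k-1$ clones, and impose each equation on all choices of pairwise distinct clones of its arguments. A solution gives a zero by copying values.

Conversely, take a zero. Sort the clones of each variable by value, $a_1\le\dots\le a_{2k-1}$, and give the variable the median $a_k\in B$. For $1\le j\le k$, let its $j$th group consist of clones $j$ and $2k-j$. The groups are disjoint, and $a_k$ is a convex combination of the values in each group.

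In a given equation, fill position $j$ with any clone from the $j$th group of the variable in that position. The clones used are distinct, so the expansion vanishes for every such choice. By multilinearity it vanishes at the medians. ∎

The next lemma is a version of the familiar fact that non-affine relations express OR, NAND or implication [6]. We need it with pinning and projection only, the operations studied in [7], and include a proof.

**Lemma 11 (Three-point restriction).** *If $c$ is not a linear clause, then after permuting and negating variables there is $w\in\{0,\pm1\}^{k-2}$ such that $\mathrm{FE}_c(x,y,w)$ is a positive multiple of*
$$q(x,y)=(1+x)(1+y)+a(1-x)(1+y)+b(1+x)(1-y),\qquad a\ge b>0.$$

*Proof.* By (1), setting $x_i=\pm1$ keeps the violations with that value in coordinate $i$ (pinning). Setting $x_i=0$ forgets the coordinate and keeps every violation with positive weight (projection). It suffices to reach a three-element subset of $\{\pm1\}^2$ by these operations.

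Count the empty set as affine. Apply the operations until a non-affine $V\subseteq\mathbb F_2^m$ is reached whose pinnings and projections are all affine. Then $m\ge2$. For any coordinate, the two slices $V_0,V_1\subseteq\mathbb F_2^{m-1}$ and their union $U$ are affine. Both slices are nonempty, since $V$ is not affine.

Suppose neither slice contains the other. Each then has at most $|U|/2$ elements, so they are complementary hyperplanes of $U$. This makes $V$ the graph of an affine function on $U$, a contradiction.

After negating coordinates we thus have $V_1\subseteq V_0$ in every coordinate. So $V$ is downward closed and contains $0$ and all unit vectors. Each slice $V_0$, being affine, is then all of $\mathbb F_2^{m-1}$. Hence $V$ omits exactly the all-ones vector. Finally, $|V_1|=2^{m-1}-1$ must be a power of two, so $m=2$. ∎

*Proof of Theorem 5.* Copies of linear clauses are linear clauses, so the first claim follows from Proposition 4.

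Let $c$ be any other constraint, normalized as in Lemma 11. Use the $k+2$ variables $x,y,y',e,z_1,\dots,z_{k-2}$. Put $u_i=w_ie$ when $w_i\ne0$, and let $u_i$ range over both $z_i$ and $-z_i$ when $w_i=0$. Impose
$$\mathrm{FE}_c(x,y,u)=0\quad\text{and}\quad\mathrm{FE}_c(-x,y',u)=0\qquad\text{for all choices of }u,$$
$$\mathrm{FE}_c(v_1e,\dots,v_ke)=0\qquad\text{for all solutions }v\text{ of }c.$$

*There is no Boolean solution.* Suppose one exists. If $e=-1$, the last equations show that the solutions of $c$ are closed under global negation, so we may negate all variables. Thus assume $e=1$. Averaging over $u$ gives $q(x,y)=q(-x,y')=0$. The only Boolean zero of $q$ is $(-1,-1)$, so $x=-x=-1$, which is impossible.

*There is a solution in $[-3,3]^{k+2}$.* Set $e=1$ and all $z_i=0$. It remains to solve $q(x,y)=q(-x,y')=0$. With $t=\frac{1-x}{1+x}$ and $y=\frac{1-s}{1+s}$, we have
$$q(x,y)=(1+x)(1+y)(1+at+bs).$$
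Moreover $|y|\le3$ whenever $s\le-2$ or $s\ge-\frac12$.

- If $1+a\ge2b$, take $x=0$, $s=-(1+a)/b\le-2$ and $y'=y$.
- Otherwise $a\ge b>1$. Take $x=3$. Then $t=-\frac12$, and $s=\frac{a-2}{2b}>-\frac12$ gives $y$. For $-x=-3$ we have $t=-2$, and $s=\frac{2a-1}{b}>0$ gives $y'$.

Apply Lemma 10 with $B=\{\pm1\}$ and with $B=[-3,3]$. ∎

### A.2 Proof of Proposition 6

**Proposition 6 (restated).** *The constraint $c=(x_1\wedge x_2)\vee x_3\vee\dots\vee x_k$ is not a linear clause, and every $\{c\}$-formula with a zero in $(-3,3)^n$ is satisfiable.*

*Proof.* The constraint has three violations, so it is not a linear clause. Let $l_1,\dots,l_k\in(-3,3)$ be the values of the literals of one copy at the zero. Either $l_i=-1$ for some $i\ge3$, or $(1-l_1)(1-l_2)=4$. In the second case both factors lie in $(-2,4)$, so both exceed $1$, and $l_1,l_2<0$. Sign rounding makes every literal of negative value true, so it satisfies every copy. ∎

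### A.3 Definable Relations and Constants

A *system over* $D\subseteq\mathbb R$ is a finite conjunction of equations $\mathrm{FE}_c(u_1,\dots,u_k)=0$, with $c\in\Gamma$, and $u=u'$. Each argument is a variable or an element of $D$, possibly negated. A relation is *definable over $D$* if it is a coordinate projection of the solution set of such a system.

The next lemma adapts the standard method of adding constants to a core [4].

**Lemma 12 (Constants).** *There is a set $D\subseteq\mathbb R$ containing $0$ such that:*

1. *for each finite $D_0\subseteq D$, solvability of systems over $D_0$ reduces to $\mathrm{Zero}(\Gamma)$;*
2. *every nonempty finite subset of $\mathbb R$ definable over $D$ meets $D$.*

*Proof.* Call a finite set *admissible* if it has the property in item 1. The set $\{0\}$ is admissible. To see this, eliminate equalities by substitution, reading $x=-x$ as $x=0$. Replace each occurrence of $0$ by a fresh variable, and impose each equation with all signs on its fresh variables. Averaging over the signs recovers the old equation, and the fresh variables may be set to $0$. So solvability is unchanged, and Lemma 10 applies.

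Let $D_0$ be admissible, and let $X$ be a nonempty finite set definable over $D_0$. Choose a minimal nonempty $Y\subseteq X$ definable over $D_0$, and choose $d\in Y$. For any system $\psi(y)$ over $D_0$, the set of $y\in Y$ for which $\psi(y)$ is solvable is definable. It is therefore empty or equal to $Y$. Hence $\psi(d)$ is solvable exactly when $\psi(y)\wedge(y\in Y)$ is, and $D_0\cup\{d\}$ is admissible.

There are countably many definitions over each finite set. Repeat this step, scheduling the definitions so that each one over each stage is eventually treated. Let $D$ be the union of the stages. ∎

Fix such a $D$. From now on, *definable* means definable over $D$. We record three consequences.

- We have $D=-D$, by item 2.
- The zero set of each prime factor is definable, by setting the variables of the other factors to $0$.
- The set $D$ contains some $r\ge1$. Indeed, choose a minimal nonempty $S$ such that $x_S$ occurs in $\mathrm{FE}_c$, and set the other variables to $0$. This leaves a positive multiple of $1+\beta x_S$, with $0<|\beta|\le1$ by (1). Substituting $x_i=\pm x$ gives $1-|\beta|x^{|S|}=0$. By item 2 and symmetry, $r=|\beta|^{-1/|S|}\in D$.

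### A.4 Proof of Theorem 8: Tame Languages

**Theorem 8, items 1 and 2 (restated).** *If all members of $\Gamma$ have arity at most two, or all are XORs, then $\mathrm{Zero}(\Gamma)$ is in P. For every other tame language it is NP-complete.*

*Proof.* **Membership in P.** For XORs, use soundness and Gaussian elimination.

In arity at most two, each equation is either a disjunction of at most two conditions $x=\pm1$, or has the form $y=g(x)$ for one of finitely many integer Möbius maps $g$. Choose a rooted spanning forest of the graph formed by the equations of the second kind. Each variable becomes a Möbius function of its root, with coefficients of polynomial bit length.

The allowed values of a root must avoid finitely many rational poles and satisfy equations of degree at most two, one for each non-tree edge. In polynomial time we can test whether an allowed value exists, and whether a given rational is allowed. Reject if some root has no allowed value.

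Each condition $x=\pm1$ is now false or says that a root equals a specific allowed rational. Introduce a propositional variable for each such root and value, and forbid two values for the same root. This gives an equivalent 2-SAT instance, since a root with no selected value may take any allowed one.

**Membership in NP.** In case (a), use soundness. In case (b), guess a vanishing prime factor of each constraint and run the algorithm above.

In case (c), substitute $x=\sqrt3\cot(\pi\theta)$, where $\theta$ is a nonzero element of $\mathbb R/\mathbb Z$. Negation becomes $\theta\mapsto-\theta$, and $x=\pm1$ becomes $\theta=\pm\frac13$. The addition formula for the sine gives
$$\mathrm{FE}_{\mathrm{EQ}_3}(x_1,x_2,x_3)=0\iff\theta_1+\theta_2+\theta_3=0\ \text{ in }\mathbb R/\mathbb Z.\tag{2}$$
Also $\mathrm{FE}_{\mathrm{AND}_2}(x,y)=\mathrm{FE}_{\mathrm{EQ}_3}(x,y,-1)$. Represent each $\theta_i$ in $(0,1)$. Guess a vanishing factor of each constraint and the bounded integer part of its equation. What remains is a rational linear feasibility problem with strict inequalities, which is in P.

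**Hardness.** Suppose item 1 does not apply. We use Lemma 12 freely and distinguish three cases.

*All members are linear clauses.* Schaefer's theorem [13] says that satisfiability over a finite set of relations is NP-complete unless they are all 0-valid, all 1-valid, all Horn, all dual Horn, all bijunctive or all affine. Apply it to all sign variants of the members.

Some member has arity at least three. Its violations are isolated, so any CNF for it contains a full-length clause for each violation. Its sign variants therefore exclude the first five alternatives. Some member is not an XOR. Its solution set is not affine, since two complementary nonempty affine sets must be hyperplanes. Lemma 10 and soundness now transfer the hardness to $\mathrm{Zero}(\Gamma)$.

*Some prime factor is a copy of $\mathrm{EQ}_3$.* Given a graph, use (2) to impose $\theta_u+\theta_e-\theta_v=0$ and $3\theta_e=0$ for each edge $e=uv$. Then $\theta_e=\pm\frac13$, so a solution gives a proper 3-coloring of each component. Conversely, a 3-coloring gives a solution with vertex values $\frac16,\frac12,\frac56$.

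*Neither case applies.* Then (b) holds. Take a member $c$ of arity at least three. It is not an XOR, since XORs are prime. If it is a linear clause, apply the first case to $\{c\}$.

Otherwise $c$ has a factor that is a copy of $\mathrm{AND}_2$, and at least one more factor. Write $A=\mathrm{FE}_{\mathrm{AND}_2}$. Restricting the second factor to a minimal monomial, and setting all remaining variables to $0$, gives the equations $A(x,y)(1\pm\beta z_S)=0$.

We reduce from 3-SAT. Give each propositional variable a tuple $z$, and represent its two literals by the polynomials $1\pm\beta z_S$. Either can vanish, but not both. For a clause with literal polynomials $L_1,L_2,L_3$, take fresh $x,y$ and impose
$$A(0,x)L_1=A(x,y)L_2=A(y,0)L_3=0.$$
The three factors $A$ cannot all vanish, since $A(-3,-3)\neq0$. Any two of them vanish at one of $(x,y)=(-3,0),(-3,-3),(0,-3)$. So these equations are solvable exactly when some $L_i$ vanishes. ∎

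### A.5 Proof of Theorem 8: The Remaining Languages

**Theorem 8, item 3 (restated).** *If $\Gamma$ is not tame, then $\mathrm{Zero}(\Gamma)$ is $\exists\mathbb R$-complete.*

Throughout this subsection $\Gamma$ is not tame. In particular, some member is not a linear clause, and some prime factor has arity at least three.

A multilinear equation in $x,y$ can be written as
$$\alpha x+\beta-y(\gamma x+\delta)=0,\qquad M=\begin{pmatrix}\alpha&\beta\\\gamma&\delta\end{pmatrix}.\tag{3}$$
It says that $M(x,1)^T$ and $(y,1)^T$ are linearly dependent. If $M$ is invertible, it says that $y=M(x)$, where $M$ acts as a Möbius map on $\mathbb R\cup\{\infty\}$. Our variables never take the value $\infty$.

Let $P(x,y,w)$ be the expansion of a prime constraint, with any two variables singled out. Writing it in the form (3) gives a matrix $M(w)$ with multilinear entries, and
$$\det M(w)=P\,\partial_x\partial_yP-\partial_xP\,\partial_yP\not\equiv0.\tag{4}$$
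Otherwise the irreducible $P$ would divide one of its nonzero partial derivatives. This test for factorization appears in [14].

The next lemma is related to Backens's reduction of entangled states to three qubits [2]. Our version uses only three constants.

**Lemma 13 (A pencil).** *There are linearly independent matrices $M',M''$ such that $M_z=M'+zM''$ is invertible for some $z$, and the relation $R(x,y,z)$ given by (3) for $M_z$ is definable.*

*Proof.* Take a prime factor of arity $k\ge3$. The polynomial (4) has degree at most two in each variable, so it is nonzero at some $w\in\{0,\pm r\}^{k-2}$. Expand $M(w+d)=\sum_Sd_SN_S$. By irreducibility, some $N_S$ is not a multiple of $N_\emptyset$. Choose a minimal such $S$, and put $d_i=0$ outside $S$. Then
$$M(w+d)=p(d)N_\emptyset+d_SN_S,$$
where $p$ is multilinear and $p(0)=1$.

Fix $l\in S$. Each $d_i$ with $i\in S\setminus\{l\}$ has two nonzero values for which $w_i+d_i\in\{0,\pm r\}$. The nonzero multilinear polynomial $p|_{d_l=0}$ does not vanish on all these choices. Fix a choice where it is nonzero, and let $z=w_l+d_l$. At $d_l=0$ the matrix is a nonzero multiple of the invertible $N_\emptyset$. Its derivative in $z$ is not a multiple of $N_\emptyset$. ∎

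**Lemma 14.** *The set $D$ is infinite.*

*Proof.* We first put $R$ in its classical normal form. Choose $z_0$ with $M_{z_0}$ invertible. The nonscalar matrix $M_{z_0}^{-1}M''$ generates a two-dimensional algebra $\mathcal A$, isomorphic to $\mathbb C$, $\mathbb R\times\mathbb R$ or $\mathbb R[\varepsilon]/(\varepsilon^2)$. A cyclic vector identifies $\mathbb R^2$ with $\mathcal A$.

Two elements $u,v\in\mathcal A$ are linearly dependent exactly when $u\bar v\in\mathbb R\cdot1$, where the bar is the standard conjugation. So there are Möbius coordinates $\xi_1(x),\xi_2(y),\xi_3(z)$, with values in the projective line of $\mathcal A$, in which $R$ reads
$$\xi_1\xi_2\xi_3\in\mathbb R\cdot1.$$
The units of this line form the group $G=\mathcal A^\times/\mathbb R^\times$. In the three cases $G$ is a circle, $\mathbb R^\times$ or $(\mathbb R,+)$, and there are zero, two or one non-units. Fixing any variable at a unit leaves the graph of a Möbius map between the other two.

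Suppose $D$ is finite. Its size is odd and at least three. Put $A_i=\xi_i(D)\cap G$.

**Case 1: $G$ is a circle.** Take distinct $z_0,z_1\in D$. The maps $g_z=M_{z_0}^{-1}M_z$, for $z\in\mathbb R\cup\{\infty\}$ and $M_\infty=M''$, run bijectively through $G$. This group acts freely on the real projective line.

For $m\ge2$, the set $\{z\in\mathbb R:g_z^m=g_{z_1}\}$ is finite and nonempty. To define it, chain copies of $R$ to say that $g_z^m(x)=g_{z_1}(x)$ for some $x$. By freeness this implies $g_z^m=g_{z_1}$. For the converse, choose $x$ so that no intermediate value is $\infty$.

Now let $m$ be a large common multiple of the finite orders of the $g_z$ with $z\in D$. An element of finite order has $g_z^m=1\ne g_{z_1}$. An element of infinite order satisfies $g_z^m=g_{z_1}$ for at most one $m$. So the set misses $D$, contradicting Lemma 12.

**Case 2: $G$ is not a circle and $|D|\ge5$.** Each $|A_i|\ge3$, and by symmetry we may assume that $A_1$ is largest. Two unit constants determine the third variable, whose value is $\infty$ or lies in $D$. Thus $|A_1A_2|\le|A_3|+1$.

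Kneser's theorem [10] states that finite nonempty subsets of an abelian group satisfy $|A_1A_2|\ge|A_1K|+|A_2K|-|K|$, where $K$ is the stabilizer of $A_1A_2$. Here $|K|\le2$, and $|A_2K|$ is a multiple of $|K|$ that is at least three. Hence $|A_1A_2|\ge|A_1|+2$, a contradiction.

**Case 3: $G$ is not a circle and $D=\{0,\pm r\}$.** Take a member $c$ that is not a linear clause. If $r=1$, the equation $q=0$ of Lemma 11 is definable. Both $q(0,y)$ and $q(1,y)$ are positive on $[-1,1]$, and at least one is nonconstant. Its root is a definable point outside $D$. Hence $r>1$.

Divide all variables by $r$, so that $D=\{0,\pm1\}$, and put $Q(u)=\mathrm{FE}_c(ru)$. We reach a contradiction in three steps.

*Step 1: permutations of $D$.* The nonzero multilinear polynomial $Q$ vanishes somewhere in $(-1,1)^k$, so it is negative at a vertex of this cube. Also $Q(0)>0$. Write $w^S$ for $w$ with the coordinates in $S$ set to zero. Choose $w\in D^k$ and a subset $S$ of its support such that $Q(w)<0<Q(w^S)$, with $m=|S|$ as small as possible.

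Minimality gives $Q(w^T)=0$ for $\emptyset\ne T\subsetneq S$. Substituting $u_iw_i$ for $w_i$, for $i\in S$, therefore yields
$$\mu\prod_{i\in S}(1-u_i)-\nu\prod_{i\in S}u_i,\qquad\mu,\nu>0.$$
With all $u_i$ equal, this polynomial has a root in $(0,1)$. It thus has a root in $D$, which must be $-1$. So $m$ is even and $\nu=2^m\mu$. Setting all but two variables to $-1$ defines $(1-u)(1-v)=4uv$, that is,
$$v=\sigma(u)=\frac{1-u}{1+3u}.$$
The map $\sigma$ swaps $0$ and $1$ and fixes $-1$. Together with negation it generates all six Möbius maps that permute $D$.

Call a Möbius map with rational coefficients *available* if some definable part of its graph includes all irrational arguments. The available maps form a group, which contains these six.

*Step 2: the maps given by $R$ preserve $D$.* Let $g$ arise by fixing one variable of $R$ at a unit constant. Both $g$ and $g^{-1}$ send $D$ into $D\cup\{\infty\}$.

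Suppose $g(D)\ne D$. Then $g$ permutes $D\cup\{\infty\}$ and moves $\infty$. It has rational coefficients and is available. As a homeomorphism of the projective line, it preserves the partition into the opposite pairs $\{0,\infty\}$ and $\{\pm1\}$. If it preserves each pair, then $g(u)=\pm1/u$. If it exchanges them, then $g(-g^{-1}(u))=1/u$.

In both cases $-1/u$ is available. The equation $\sigma(u)=-1/u$ then defines $\{2\pm\sqrt5\}$, which misses $D$. Hence $g(D)=D$.

*Step 3: a new constant.* Each $A_i$ is nonempty. By Step 2, multiplication by the quotient of two elements of $A_3$ permutes $A_1$, so this quotient has finite order. This excludes $G=(\mathbb R,+)$, where $|A_3|\ge2$. Thus $G=\mathbb R^\times$ and $|A_3|\le2$, so $\xi_3(D)$ contains one of the non-units $0,\infty$.

The maps of Step 2 have the form $\xi\mapsto1/(e\xi)$ and exchange $0$ and $\infty$. Following them through the positions $3,1,2,3$ shows that $\xi_3(D)$, and hence each $\xi_i(D)$, contains both. So $\xi_i(D)=\{0,e_i,\infty\}$ with $e_1e_2e_3=1$. Rescale so that all $e_i=1$. Each $\xi_i$ now has rational coefficients.

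The conditions $\xi_2=\xi_1$ and $\xi_3=1-\xi_1$ are given by maps that permute $D$, which are available. Under these conditions $R$ becomes $\xi_1^2(1-\xi_1)=1$, and $\xi_1=\infty$ does not solve the homogeneous equation. This cubic has a real root and no rational root. We have defined a nonempty finite set that misses $D$, a contradiction. ∎

Let $H$ consist of the real Möbius maps whose graph is definable after deleting finitely many points. It is a subgroup of $\mathrm{PGL}_2(\mathbb R)$. It contains negation and every invertible $M(w)$ with coordinates of $w$ in $D$. By Lemma 12, each element of $H$ sends all but finitely many points of $D$ into $D$.

**Lemma 15.** *No set $\Omega\subseteq\mathbb C\cup\{\infty\}$ of one or two points is invariant under $H$.*

*Proof.* Suppose $\Omega$ is invariant. Let $P$ be the expansion of any prime factor of arity $k\ge2$. To evaluate a variable at $\infty$, we take its coefficient.

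Single out two variables. For each $w\in D^{k-2}$, either $\det M(w)=0$ or $M(w)$ permutes $\Omega$. The set $D^{k-2}$ is Zariski dense, so it is not covered by finitely many proper algebraic sets. By (4), there is a single permutation $\pi$ of $\Omega$ such that
$$P(\omega,\pi(\omega),w)\equiv0\qquad\text{for all }\omega\in\Omega.\tag{5}$$

Since $\Omega$ is invariant under negation, it is $\{0\}$, $\{\infty\}$, $\{0,\infty\}$ or $\{\pm\omega\}$ with $\omega\ne0,\infty$. For $\Omega=\{0\}$, (5) contradicts $P(0)>0$. For $\Omega=\{\infty\}$, all mixed second derivatives of $P$ vanish. Then $P$ has degree one and depends on at least two variables, so it takes at least three values on the cube. This is impossible.

Let $|\Omega|=2$. A multilinear polynomial is determined by its values on $\Omega^k$. By (5), $P$ is nonzero at no more than two points of $\Omega^k$, and two such points differ in every coordinate.

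If $\Omega=\{0,\infty\}$, then $P=\mu x_S+\nu x_{[k]\setminus S}$. As $P(0)\ne0$, the factor is an XOR. This holds for every factor of arity at least two, so $\Gamma$ satisfies (a).

If $\Omega=\{\pm\omega\}$, then after negating variables
$$P=\mu\prod_i(\omega+x_i)+\nu\prod_i(\omega-x_i).$$
For $\omega=\pm1$, every factor has at most two violations, and again (a) holds.

Otherwise, let $f_j\in\{0,1\}$ be the value of $P$ when exactly $j$ variables are true. Put $\lambda=(\omega-1)/(\omega+1)$ and $\kappa=\lambda+\lambda^{-1}$. The number $\kappa$ is the same for all factors, and
$$f_{j-1}+f_{j+1}=\kappa f_j\qquad(0<j<k).$$
If an interior $f_j$ were zero, its neighbors would vanish, and hence all values would. So all interior values are $1$. Since $P$ is nonconstant, we may assume $f_0=0$, negating all variables if necessary.

A factor with $k\ge3$ exists. For each such factor the recurrence gives $\kappa=1$ and $f_3=0$, so it is a copy of $\mathrm{EQ}_3$. For $k=2$, the value $\kappa=1$ gives $(f_0,f_1,f_2)=(0,1,1)$, a copy of $\mathrm{AND}_2$. Thus (c) holds.

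Each remaining case makes $\Gamma$ tame, a contradiction. ∎

**Lemma 16.** *Conjugation by $H$ acts irreducibly on $\mathfrak{sl}_2(\mathbb R)$. Moreover, $H$ is dense in $\mathrm{PGL}_2(\mathbb R)$ and $D$ is dense in $\mathbb R$.*

*Proof.* An invariant plane gives an invariant line, namely its orthogonal complement for the trace form. The eigenlines of a matrix spanning an invariant line form a set excluded by Lemma 15. This proves irreducibility.

The accumulation points of $D$ in $\mathbb R\cup\{\infty\}$ form a closed $H$-invariant set $D'$. It is nonempty by Lemma 14, so it has at least three points by Lemma 15. At most two projective parameters make $M_z$ singular. Hence there are distinct $z_n\in D$ for which the distinct maps $M_{z_n}\in H$ converge in $\mathrm{PGL}_2(\mathbb R)$.

By the closed subgroup theorem, the closure of $H$ is thus a Lie subgroup of positive dimension. Its Lie algebra is $H$-invariant, so it is all of $\mathfrak{sl}_2(\mathbb R)$. Negation lies in the other component of $\mathrm{PGL}_2(\mathbb R)$, so $H$ is dense. It follows that $D'$ is the whole projective line. ∎

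At a singular parameter, $R$ can leave $y$ undetermined. We must exclude such parameters.

**Lemma 17.** *There is a definable $J\subseteq\mathbb R$ with nonempty interior such that $M_z$ is invertible for all $z\in J$.*

*Proof.* If no real parameter is singular, take $J=\mathbb R$. Otherwise let $M_{z_0}$ be singular and $M_{z_1}$ invertible. Note that $M_{z_0}\ne0$. By density, choose $\phi\in H$ such that $\phi^{-1}M_{z_1}$ has no real eigenvalue and $\phi^{-1}M_{z_0}$ has nonzero trace. The first condition is open and nonempty, and the second is open and dense.

Using the definable part of the graph of $\phi$, put
$$J_0=\{z:\exists x\ R(x,\phi(x),z)\}.$$
The condition says that $(x,1)^T$ is an eigenvector of $\phi^{-1}M_z$, with finitely many directions disallowed. So $J_0$ misses an open interval $I$ around $z_1$.

For $z$ near $z_0$, the matrix $\phi^{-1}M_z$ has two real eigenlines. A fixed line is an eigenline for at most one $z$: otherwise it would be one for every $z$, including $z_1$. Thus $J_0$ contains all but finitely many points near $z_0$.

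By density, choose $\psi\in H$ that sends the at most two singular parameters into $I$. Let $J$ be the preimage of $J_0$ under the definable part of $\psi$. ∎

We can now simulate arithmetic. Encoding it by projective transformations goes back to von Staudt, and reading products from commutators goes back to Mal'cev.

*Proof of Theorem 8, item 3.* Membership in $\exists\mathbb R$ is immediate. For hardness, Lemma 12 lets us construct a system over finitely many constants from $D$ that depend only on $\Gamma$.

**Möbius maps as variables.** Choose $z_0\in D$ in the interior of $J$. The curve $g_z=M_{z_0}^{-1}M_z$ passes through the identity of $\mathrm{PGL}_2(\mathbb R)$ with a nonzero tangent. By irreducibility, the conjugates of this tangent by some $h_1,h_2,h_3\in H$ form a basis of $\mathfrak{sl}_2(\mathbb R)$. Put
$$\Phi_p=\prod_{i=1}^3h_i\,g_{p_i}\,h_i^{-1}\qquad(p\in J^3).$$
By the inverse function theorem, $p\mapsto\Phi_p$ is a diffeomorphism from a neighborhood of $p^*=(z_0,z_0,z_0)$ onto a neighborhood of the identity.

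Chain the relations for the factors and require $p\in J^3$. This gives a definable relation $W(p,x,y)$, which always implies $y=\Phi_p(x)$ by Lemma 17. Conversely, $W(p^*,d,d)$ holds for all but finitely many $d$. For each such $d$, the relation $W(p,x,\Phi_p(x))$ holds for all $(p,x)$ near $(p^*,d)$, because each intermediate value only has to avoid a fixed finite set.

Choose three such points $d$ in $D$, and change the coordinate of $x$ and $y$ so that they are called $0,1,\infty$. In this coordinate, all three are legitimate constants.

**Affine maps as variables.** An *affine variable* is a triple $p$ subject to $W(p,\infty,\infty)$. It represents a map $s\mapsto\lambda s+\mu$. For affine variables $A,B,C$ and any constant $\eta$, the relation $W$ expresses the conditions
$$A(0)=0,\qquad A(0)=\eta,\qquad A(1)=B(1),\qquad AB=C.$$
The last one is tested at the points $0$ and $1$.

Any solution of the resulting system gives affine maps that satisfy the conditions. Conversely, there is a fixed neighborhood $U$ of the identity in the affine group such that any maps in $U$ satisfying the conditions give a solution. With auxiliary variables for $AB$ and $BA$, we can also express the commutator $[A,B]=ABA^{-1}B^{-1}$.

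**The source problem.** It is $\exists\mathbb R$-complete to decide whether equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ have a solution in $[\frac12,2]^n$ [1, Theorem 7]. Enforce each range by $Y^2=(2X-1)(2-X)$ with a fresh $Y$, and split this equation into single operations. We obtain equations
$$X=1,\qquad X+Y=Z,\qquad XY=Z,$$
whose real solvability is $\exists\mathbb R$-hard and whose solutions have all coordinates in $[-4,4]$. Include a variable $E$ with the equation $E=1$.

**The reduction.** Fix a small nonzero constant $\eta$, which exists because $D$ is dense. For each variable $X$, introduce affine variables $T_X$ and $S_X$. Require that $T_X$ is the commutator of two fresh affine variables, that $S_X(0)=0$, and that $S_X(1)=T_X(1)$. Commutators of affine maps are translations, so for some real $t_X$,
$$T_X(s)=s+t_X,\qquad S_X(s)=(1+t_X)s.$$
Then $[S_X,T_Y]$ is the translation by $t_Xt_Y$. Encode the equations as follows.

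| Equation | Condition | Meaning |
|---|---|---|
| $X=1$ | $T_X(0)=\eta$ | $t_X=\eta$ |
| $X+Y=Z$ | $T_XT_Y=T_Z$ | $t_X+t_Y=t_Z$ |
| $XY=Z$ | $[S_X,T_Y]=[S_E,T_Z]$ | $t_Xt_Y=\eta t_Z$ |

A solution of this system solves the source equations by $X=t_X/\eta$.

Conversely, given a source solution, put $t_X=\eta X$. The translation by $t$ is the commutator of the dilation by $1+\sqrt{|t|}$ and the translation by $\operatorname{sgn}(t)\sqrt{|t|}$. So all required maps, including the auxiliary ones, lie within $O(\sqrt{|\eta|})$ of the identity, with an absolute implied constant. They lie in $U$ once $\eta$ is small enough, independently of the instance.

The system has linear size and uses a fixed finite set of constants. Lemma 12 completes the reduction. ∎

### A.6 Proof of Corollary 9

**Corollary 9 (restated).** *For $k\ge3$ and $2\le j\le k$, the problem $\mathrm{Zero}(\{c\})$ is $\exists\mathbb R$-complete for the at-least-$j$-of-$k$ constraint $c$.*

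*Proof.* Identify assignments with their sets of true variables. The violations are the sets of size less than $j$. They include the empty set and all singletons but not every set, so they are not affine.

Suppose $V_c=V_1\times V_2$ for a partition of the variables into two nonempty parts. Choose a $j$-element set that meets both parts. Its two pieces are violations, so the product structure makes the whole set a violation. This is false, so $c$ is prime.

Finally, for $k=3$ the constraint has one or four solutions, whereas $\mathrm{EQ}_3$ has two. Hence $\{c\}$ is not tame, and Theorem 8 applies. ∎
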